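# Optimal Adaptive Convergence Rates for the Iterates of a Stochastic Proximal Point Algorithm on Saddle Functions

Claude

*Autonomous unpublished manuscript*

Sampling-based methods help a planner only if the decisions they generate settle down. The main theorem of manuscript OPRE-2013-04-158 asserts that the stochastic proximal point algorithm converges almost surely to a saddle point of an expected convex-concave function. For every predetermined sequence of step sizes, this fails on some problem. We restore convergence with path-dependent step sizes and occasional midpoint steps, and we determine how fast the iterates can approach their limit. We assume compact convex feasible sets, independent samples with square-integrable Lipschitz constants, and known bounds on the diameter and the mean square Lipschitz constant. Smoothness, strong convexity, and uniqueness are not needed. We bound $\mathbb E\sup_{t\ge k}\|z^t-z^\infty\|$ in terms of the sensitivity of the saddle points to linear perturbations, which the algorithm does not know. With the default parameter, the bound is $O(k^{-1/2})$ for Lipschitz sensitivity and $O((\log k/k)^{\theta/2})$ for Hölder sensitivity of order $\theta<1$. The first rate is minimax optimal, and no method that attains it can improve the second. The upper bound also holds for sample-based progressive hedging on convex problems.

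*Key words:* Stochastic Proximal Point Algorithm, Saddle Functions, Adaptive Rates, Progressive Hedging

## 1. Introduction

Large stochastic programs are often solved by drawing one realization of the data per iteration and solving a regularized deterministic problem. The manuscript *Day-Ahead Scheduling of Demand Side Resources with Load-Shifting* (Anonymous n.d., hereafter the DSR manuscript) uses this approach to schedule load reductions. Its main result, Theorem 2, states that the iterates converge almost surely to a saddle point if the step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Its convergence theorem for progressive hedging is derived from that result.

The assertion is incorrect, because the iterates can circle a saddle point forever. It is also purely qualitative, so it does not say how much a schedule may still change after $k$ iterations. Recent research gives rates for residuals and duality gaps. We study the distance between the iterates and the point to which they converge.

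We make three contributions, all for compact convex sets and independent samples with square-integrable Lipschitz constants. First, we give a proximal algorithm whose iterates converge almost surely on every such convex-concave problem, with an explicit and dimension-free bound on the whole remaining trajectory. The bound adapts to the unknown conditioning of the problem. Second, we prove a matching lower bound, including the logarithmic factor, for all methods that are rate optimal on the best-conditioned class. Third, we carry the upper bound over to progressive hedging.

Section 2 discusses earlier work. Section 3 states the assumptions and the counterexample, and Section 4 defines the measure of conditioning. Section 5 contains the algorithm and the theorems, and Section 6 concludes. The proofs are collected in the appendix.

## 2. Literature Review

Our work draws on stochastic proximal methods (Subsection 2.1) and on adaptation to unknown conditioning (Subsection 2.2).

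### 2.1. Stochastic Proximal Methods

For *convex minimization*, almost sure convergence of the iterates is known (Bertsekas 2011, Asi and Duchi 2019, Pischke 2026). Pischke and Powell (2026) give quantitative guarantees for problems with several solutions under a regularity assumption. For *monotone operators*, Bianchi (2016) proves convergence of weighted averages and recalls that a planar rotation prevents convergence of the iterates. Bianchi and Hachem (2016) obtain convergence of the iterates under demipositivity, which excludes bilinear games.

Other results require a *Lipschitz continuous operator*. Hsieh et al. (2020) prove almost sure convergence of an extragradient method with two step sizes. Under a linear error bound, its mean squared distance to the solution set is $O(k^{-1/3})$, and $O(1/k)$ for affine operators. Chen and Luo (2024) and Lee and Kim (2026) obtain nearly optimal residual bounds. Kim and Alacaoglu (2026) obtain a last-iterate residual of $O(k^{-1/4})$ with one oracle call per sample, and $O(k^{-1/2})$ with two calls under mean square smoothness. A residual bound controls the distance to the solution set, but not movement along that set. Our result covers nonsmooth functions, uses one proximal step per sample, and controls the distance to the limit.

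### 2.2. Adaptation to Unknown Conditioning

Rockafellar (1976) and Luque (1984) relate the speed of the deterministic proximal point algorithm to the sensitivity of the solutions under perturbation. Chatterjee et al. (2016) use such a modulus as a benchmark for stochastic convex minimization and give an adaptive method in one dimension. Juditsky and Nesterov (2014) adapt to unknown uniform convexity for a fixed budget, at a logarithmic cost. We know of no earlier optimal adaptive rate for the convergence of the iterates to their limit on general saddle functions.

Several ingredients are borrowed. Doubling and halving a radius, with its square in a Lyapunov function, comes from stochastic trust-region methods (Chen et al. 2018). Ivgi et al. (2023) use step sizes proportional to the distance traveled, and Chavdarova et al. (2021) damp rotation by interpolating with an earlier point. Our lower bound uses the change-of-measure argument by which Lepskii (1990) and Brown and Low (1996) showed that adaptation can cost a logarithm.

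## 3. Problem Description

Let $\mathcal N$ and $\mathcal M$ be nonempty compact convex sets, and let $Z=\mathcal N\times\mathcal M\subset\mathbb R^d$. We seek a saddle point of $L(v,w)=\mathbb E\,l(v,w,\omega)$ from independent, identically distributed samples $\omega_1,\omega_2,\dots$. For $z=(v,w)$ and $u=(v',w')$, put
$$\Delta(z,u,\omega)=l(v,w',\omega)-l(v',w,\omega),\qquad \Delta(z,u)=\mathbb E\,\Delta(z,u,\omega).$$
Then $\Delta(z,u)=-\Delta(u,z)$, and the duality gap of $z$ is $\max_u\Delta(z,u)$.

**Assumption 1.** *The function $l$ is convex in $v$, concave in $w$, and integrable in $\omega$. For each $u\in Z$, the function $\Delta(\cdot,u,\omega)$ is $c_\omega$-Lipschitz on $Z$. Positive constants $c$ and $D$ are known such that $\mathbb E c_\omega^2\le c^2$ and $\operatorname{diam}Z\le D$.*

The DSR manuscript assumes a Lipschitz constant that is uniform in $\omega$, which gives ours after multiplication by $\sqrt2$. By the minimax theorem, the set $Z^*$ of saddle points is nonempty, compact, and convex.

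The *proximal step* from $z=(v,w)$ with step size $\alpha$ returns the unique saddle point on $Z$ of
$$(\hat v,\hat w)\mapsto l(\hat v,\hat w,\omega)+\frac{\|\hat v-v\|^2-\|\hat w-w\|^2}{2\alpha}.\tag{1}$$
The DSR manuscript iterates this step. No predetermined step sizes make that procedure convergent on all problems.

**Proposition 1.** *Let $(\alpha_k)$ be any deterministic positive sequence. There are a starting point and a problem on $[-1,1]^2$, satisfying the assumptions on $l$ in the DSR manuscript, for which the iterates of (1) converge to a saddle point with probability zero.*

For square-summable step sizes, the problem is the known rotation example.

## 4. Model

We measure conditioning by how far a linear perturbation can move a solution. For $p=(p_v,p_w)$, the saddle points of $L(v,w)-\langle p_v,v\rangle+\langle p_w,w\rangle$ form the set
$$Z(p)=\{z\in Z:\ \Delta(z,u)\le\langle p,z-u\rangle\text{ for all }u\in Z\}.$$
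The *modulus* of the problem is
$$\mu(\varepsilon)=\sup\{\operatorname{dist}(z,Z^*):\ z\in Z(p),\ \|p\|\le\varepsilon\}.$$
It is nondecreasing and at most $D$. Compactness of $Z$ and continuity of $\Delta$ give $\mu(0+)=0$.

**Envelopes.** Fix $q>0$, with default value $q=1$. An *envelope* is a nondecreasing function $\varphi:(0,\infty)\to(0,D]$ such that $\varphi(c)=D$ and $\varphi(\varepsilon)/\varepsilon^q$ is nonincreasing. Thus
$$\varphi(s\varepsilon)\le s^q\varphi(\varepsilon)\qquad(s\ge1).\tag{2}$$
The smallest envelope is $\varphi_0(\varepsilon)=D\min\{1,(\varepsilon/c)^q\}$. Let $\mathcal P(\varphi)$ be the class of problems that satisfy Assumption 1 and $\mu\le\varphi$.

Every problem belongs to $\mathcal P(\varphi)$ for an envelope with $\varphi(0+)=0$, namely
$$\varphi(\varepsilon)=\max\Big\{\varphi_0(\varepsilon),\ \sup_{\delta>0}\mu(\delta)\min\{1,(\varepsilon/\delta)^q\}\Big\}.\tag{3}$$
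Indeed, the supremum is at most $\max\{\mu(\delta_0),D(\varepsilon/\delta_0)^q\}$ for every $\delta_0>0$. Envelopes therefore impose no additional assumption.

**Rate.** For an envelope $\varphi$ and $k\ge1$, define
$$\Lambda_k=1+\ln\frac{\varphi(c/\sqrt k)}{\varphi_0(c/\sqrt k)},\qquad r_k(\varphi)=\varphi\Big(c\sqrt{\Lambda_k/k}\Big).$$
The sequence $\Lambda_k$ is nondecreasing, and $1\le\Lambda_k\le1+\frac q2\ln k$. With (2), we obtain
$$Dk^{-q/2}\le r_k,\qquad r_{k'}\le(k/k')^{q/2}\,r_k\quad(k'\le k).\tag{4}$$

## 5. Solution Approach

Subsection 5.1 describes the algorithm, and Subsection 5.2 gives its rate. Subsection 5.3 shows that the rate is optimal. Subsection 5.4 treats progressive hedging.

### 5.1. Algorithm

The algorithm keeps a center $a$ and a radius $\rho$. It takes ordinary proximal steps in blocks, with a step size proportional to $\rho$. Set
$$\gamma=2^{-13},\qquad\beta=e^{\gamma/(1+q)},\qquad N_j=\lceil\beta^j\rceil,\qquad f_j=DN_j^{-q/2}.$$

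**Algorithm 1.** Choose $a\in Z$ and set $\rho=D$. For $j=0,1,\dots$, run epoch $j$, which consists of exactly $N_j$ proximal steps:

1. Set $\rho\leftarrow\max\{\rho,f_j\}$ and $i\leftarrow1$.
2. *(Block $i$.)* Set $n=\lceil4N_j/i\rceil$, $\alpha=\rho/(4c\sqrt n)$, and $z\leftarrow a$. Repeatedly draw a new sample and replace $z$ by the result of (1). Stop as soon as $\|z-a\|>\rho$, the block has $n$ steps, or the epoch has $N_j$ steps.
3. If $\|z-a\|>\rho$, double $\rho$. Otherwise, halve $\rho$.
4. Set $a\leftarrow(a+z)/2$ and $i\leftarrow i+1$. If the epoch is not complete, return to Step 2.

We write $z^k$ for the input and $y^k$ for the output of the $k$th proximal step overall. Except at the end of a block, $z^{k+1}=y^k$.

### 5.2. Convergence

Our main result controls the entire tail of both sequences.

**Theorem 1 (Stochastic Proximal Point Algorithm).** *Under Assumption 1, the sequences $z^k$ and $y^k$ of Algorithm 1 converge almost surely to a common random point $z^\infty\in Z^*$. There is a constant $C$, depending only on $q$, such that for every envelope $\varphi\ge\mu$ and every $k\ge1$,*
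$$\mathbb E\sup_{t\ge k}\max\{\|z^t-z^\infty\|,\ \|y^t-z^\infty\|\}\le C\,r_k(\varphi).\tag{5}$$

The duality gap of $z^k$ is at most $c\|z^k-z^\infty\|$. It therefore tends to zero along the whole sequence, which strengthens the lower limit in the DSR manuscript.

The proof uses the potential $\operatorname{dist}(a,Z^*)^2+\rho^2/16$, whose expectation falls by at least $\rho^2/64$ in every block. If the center is far from $Z^*$ relative to the modulus, a small ball is left quickly, and the radius grows until this decrease is substantial. The factor $\Lambda_k$ accounts for the doublings that this requires.

**Corollary 1.** *Suppose Assumption 1 holds and $\mu(\varepsilon)\le K\varepsilon^\theta$ for all $\varepsilon>0$, where $0<\theta\le q$ and $Kc^\theta\ge D$. Then the left side of (5) is at most*
$$CK\left[\frac{c^2}{k}\Big(1+\ln\frac{Kc^\theta}{D}+\frac{q-\theta}{2}\ln k\Big)\right]^{\theta/2}.$$

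The algorithm uses neither $K$ nor $\theta$. The hypothesis holds with $\theta=1$ if $L$ is strongly convex-concave. It also holds with $\theta=1$ if $L$ is quadratic and $Z$ is a polytope, because polyhedral multifunctions are locally upper Lipschitz (Robinson 1981). Hence $q=1$ gives the rate $O(k^{-1/2})$ for stochastic matrix games, whether or not the equilibrium is unique.

### 5.3. Lower Bound

Take $\mathcal N=[-1,1]$, $\mathcal M=\{0\}$, $c=1$, and $D=2$. A *method* computes $z^k\in[-1,1]$ from the first $k$ sampled functions and independent randomness, and it converges almost surely to a solution of every problem satisfying Assumption 1. It may inspect the sampled functions completely. Its error on a class is
$$\mathcal E_k(\varphi)=\sup_{\mathcal P(\varphi)}\mathbb E|z^k-z^\infty|.$$

**Theorem 2 (Optimality).**

*(a) There is $\kappa>0$, depending only on $q$, such that every method satisfies $\mathcal E_k(\varphi)\ge\kappa\,\varphi(1/\sqrt k)$ for all envelopes $\varphi$ and all $k$.*

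*(b) For each $A>0$ there is $\kappa'>0$, depending only on $A$ and $q$, with the following property. If a method satisfies $\mathcal E_k(\varphi_0)\le A\,\varphi_0(1/\sqrt k)$ for all $k$, then $\mathcal E_k(\varphi)\ge\kappa' r_k(\varphi)$ for all envelopes $\varphi$ and all $k$.*

By (a), Algorithm 1 is minimax rate optimal on $\mathcal P(\varphi_0)$. By (b), no method with that property improves (5) by more than a constant factor, for any envelope or any $k$.

In particular, if a Hölder exponent $\theta$ is known, the choice $q=\theta$ gives the optimal rate $k^{-\theta/2}$. A method that must also attain the optimal rate for a larger exponent loses a factor of exact order $(\log k)^{\theta/2}$. Part (b) concerns the distance to the limit, and its proof uses a problem with several solutions. It makes no claim about the distance to $Z^*$.

### 5.4. Sample-Based Progressive Hedging

Let $\mathcal Z$ be compact and convex, and let $\bar h(\cdot,\omega)$ be convex and $c_\omega$-Lipschitz on $\mathcal Z^T$. Assume that $\bar h$ is integrable in $\omega$ and $\mathbb Ec_\omega^2\le c^2$. We minimize $L=\mathbb E\bar h$ over the set $Z\subset\mathcal Z^T$ of vectors whose $T$ components agree, where $\operatorname{diam}Z\le D$. Here $\Delta(z,u,\omega)=\bar h(z,\omega)-\bar h(u,\omega)$.

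Let $P$ be the orthogonal projection that replaces each component by the mean of all components. The progressive hedging step is
$$\hat y=\arg\min_{y\in\mathcal Z^T}\Big\{\bar h(y,\omega)+\langle w,y\rangle+\frac{\|y-z\|^2}{2\alpha}\Big\},\qquad z^+=P\hat y,\qquad w^+=w+\frac{\hat y-P\hat y}{\alpha}.\tag{6}$$
The minimization separates into $T$ problems when $\bar h$ is a sum over the components.

**Theorem 3 (Sample-Based Progressive Hedging).** *In this setting, run Algorithm 1 with (6) in place of (1), and set $w=0$ at the start of each block. Then Theorem 1 holds, with $y^k$ denoting the output $z^+$ of step $k$.*

## 6. Conclusion

Adaptive step sizes and midpoint steps give the stochastic proximal point algorithm the almost sure convergence that the DSR manuscript asserts. They also give the optimal adaptive rate at which the iterates approach their limit, in the sense of Theorem 2.

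The algorithm requires the bounds $c$ and $D$. Our constants are large, and we have not tested the method numerically. The results are for convex-concave problems and do not cover the integer decisions of unit commitment.

# Appendix

## EC.1. Propositions for Blocks and Epochs

Let $y$ be the result of (1). Adding the optimality conditions in $\hat v$ and $\hat w$ gives
$$\alpha\Delta(y,u,\omega)\le\langle z-y,y-u\rangle\qquad(u\in Z).\tag{EC.1}$$
Twice the right side equals $\|z-u\|^2-\|y-u\|^2-\|y-z\|^2$. Moreover,
$$\Delta(y,u,\omega)\ge\Delta(z,u,\omega)-c_\omega\|y-z\|,\qquad 2\alpha c_\omega\|y-z\|-\|y-z\|^2\le\alpha^2c_\omega^2.$$

Write the points of a block as $z_0=a,z_1,\dots,z_\tau$, where $\tau\le n$, and number its samples $\omega_0,\omega_1,\dots$. The preceding inequalities give, for all $u\in Z$,
$$\|z_{t+1}-u\|^2+e_{t+1}+2\alpha\Delta(z_t,u,\omega_t)\le\|z_t-u\|^2+e_t+\alpha^2c_{\omega_t}^2,\tag{EC.2}$$
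with $e_t=0$. To cover Theorem 3 as well, we use only (EC.2) with $e_0=0$ and $e_t\ge0$.

**Proposition EC.1.** *Consider a block with center $a$ and radius $\rho$. Let $a^+$ and $\rho^+$ be the values after Steps 3 and 4. Conditionally on the past at the start of the block, the following hold.*

*(i) $\mathbb E\max_{t\le\tau}\|z_t-a\|^2\le(5\rho/4)^2$.*

*(ii) For every $u\in Z^*$,*
$$\mathbb E\big[\|a^+-u\|^2+(\rho^+)^2/16\big]\le\|a-u\|^2+\rho^2/16-\rho^2/64.$$

*(iii) If $R=\operatorname{dist}(a,Z^*)\ge4\rho$ and $\varepsilon>0$ satisfies $\mu(\varepsilon)<R/2$, then $\mathbb E\tau\le24c\sqrt n/\varepsilon$.*

*Proof.* The event $\{t<\tau\}$ and the point $z_t$ are determined before $\omega_t$ is drawn. Also, $n\alpha^2c^2=\rho^2/16$. Summing (EC.2) therefore gives, for every fixed $u\in Z$,
$$\mathbb E\|z_\tau-u\|^2+2\alpha\,\mathbb E\sum_{t<\tau}\Delta(z_t,u)\le\|a-u\|^2+\rho^2/16.\tag{EC.3}$$

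(i) Taking $u=z_t$ in (EC.2) and using induction gives
$$\|z_{t+1}-z_t\|^2+e_{t+1}\le\alpha^2\sum_{s\le t}c_{\omega_s}^2.$$
Hence $\mathbb E\|z_\tau-z_{\tau-1}\|^2\le\rho^2/16$. All points before $z_\tau$ are within $\rho$ of $a$, so Minkowski's inequality proves the claim.

(ii) Put $s=\|z_\tau-a\|$. We have
$$\|a^+-u\|^2=\tfrac12\|a-u\|^2+\tfrac12\|z_\tau-u\|^2-\tfrac14s^2,\qquad(\rho^+)^2\le4s^2+\rho^2/4.$$
Since $\Delta(\cdot,u)\ge0$, (EC.3) bounds the left side of (ii) by $\|a-u\|^2+\rho^2/32+\rho^2/64$. This equals the right side.

(iii) Let $y$ be the result of a proximal step from $a$ for the mean function $L$, with step size $\lambda=R/(2\varepsilon)$. By (EC.1), $y\in Z(p)$ for $p=(a-y)/\lambda$.

Let $z^*$ be the projection of $a$ onto $Z^*$. Then $0\le\Delta(y,z^*)\le\langle p,y-z^*\rangle$, which implies $\|a-y\|\le R$.

If $\|p\|\le\varepsilon$, then $\|a-y\|\le R/2$. This would give $\operatorname{dist}(y,Z^*)\ge R/2>\mu(\varepsilon)$, contrary to the definition of $\mu$. Thus $\|p\|>\varepsilon$ and $\|a-y\|>R/2$. For $t<\tau$,
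$$\Delta(z_t,y)=-\Delta(y,z_t)\ge\langle p,z_t-y\rangle\ge\|p\|\,(\|a-y\|-\rho)\ge\varepsilon R/4.$$
Now apply (EC.3) with $u=y$, and use $\|a-y\|^2-\|z_\tau-y\|^2\le2R\|z_\tau-a\|$ together with (i):
$$\tfrac12\alpha\varepsilon R\,\mathbb E\tau\le\tfrac52R\rho+\rho^2/16\le3R\rho.$$
Hence $\mathbb E\tau\le6\rho/(\alpha\varepsilon)=24c\sqrt n/\varepsilon$. ∎

Define $V=\operatorname{dist}(a,Z^*)^2+\rho^2/16$. Part (ii), with $u$ the projection of $a$ onto $Z^*$, shows that each block decreases $V$ by at least $\rho^2/64$ in conditional expectation.

**Proposition EC.2.** *There is $x_0\ge1$, depending only on $q$, with the following property. Let $\varphi\ge\mu$ be an envelope, and consider an epoch of length $N$. Let $X$ be the value of $\sqrt V$ after Step 1, and let $V_{\rm end}$ be the value of $V$ at the end of the epoch. Conditionally on the past at the start of the epoch,*
$$\mathbb E\sqrt{V_{\rm end}}\le(1-\gamma)X+\gamma x_0\,r_N.$$

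*Proof.* Within the epoch, $V$ is a supermartingale, so $\mathbb E\sqrt{V_{\rm end}}\le X$. This proves the claim when $X\le x_0r_N$. Assume that $x=X/r_N>x_0$, and put $f=DN^{-q/2}$. By (4), $X\ge f$.

*Growth of the radius.* Let $I\le N$ be the number of blocks. Let $R_i,\rho_i,V_i$ be the distance to $Z^*$, the radius, and the potential at the start of block $i$, and put $V_{I+1}=V_{\rm end}$.

Suppose $2\le i\le I$. Every earlier block that halved the radius ran for its full length, which is at least $4N/(i-1)$. The earlier blocks together used fewer than $N$ steps, so fewer than $(i-1)/4$ of them halved the radius. Since $\rho_1\ge f$,
$$\rho_i\ge f\,2^{(i-1)/2}\qquad(1\le i\le I).\tag{EC.4}$$

*Choice of scale.* Set
$$H=1+2\log_2(X/f),\qquad\varepsilon=220\,c\sqrt{H/N}.$$
By (2), $r_N\le\Lambda_N^{q/2}e^{\Lambda_N-1}f$. Therefore
$$H\le1+3\big(\ln x+\tfrac q2\ln\Lambda_N+\Lambda_N-1\big)\le(3+2q)(1+\ln x)\Lambda_N.$$
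Using (2) again,
$$\varphi(\varepsilon)\le\big[220^2(3+2q)(1+\ln x)\big]^{q/2}r_N.$$
Choose $x_0$ so that the factor multiplying $r_N$ is at most $x/3$ for all $x\ge x_0$. Then $\mu(\varepsilon)\le X/3$.

*A stopping time.* Let $\sigma$ be the first $i\le I$ with $R_i^2\le X^2/2$ or $\rho_i^2\ge X^2/32$. Set $\sigma=I+1$ if there is no such $i$.

For $i<\sigma$, we have $R_i>4\rho_i$ and $R_i/2>X/3\ge\mu(\varepsilon)$. By (EC.4), we also have $i<H$. Since $\lceil4N/i\rceil\le5N/i$, Proposition EC.1(iii) bounds the expected number of steps in the blocks before $\sigma$ by
$$\sum_{i\le H}\frac{24c}{\varepsilon}\sqrt{\frac{5N}{i}}\le\frac{48\sqrt5\,c\sqrt{NH}}{\varepsilon}\le\frac N2.$$
On $\{\sigma=I+1\}$, that number equals $N$. Thus $\mathbb P(\sigma\le I)\ge1/2$.

*Contraction.* Split $\{\sigma\le I\}$ into the event $G_1$ on which $\rho_\sigma^2\ge X^2/32$ and the remainder $G_2$. Let $Y$ be the conditional expectation of $V_{\rm end}/X^2$ given the past at time $\sigma$. Optional stopping and the decrease in block $\sigma$ give
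$$Y\le V_\sigma/X^2-2^{-11}\mathbf 1_{G_1},\qquad\mathbb EV_\sigma\le X^2.$$
On $G_2$, we have $Y\le\frac12+\frac1{512}$, and hence $(1-\sqrt Y)^2\ge\frac1{12}$. By Jensen's inequality,
$$\frac{\mathbb E\sqrt{V_{\rm end}}}{X}\le\mathbb E\sqrt Y=\mathbb E\,\frac{1+Y-(1-\sqrt Y)^2}{2}\le1-2^{-12}\,\mathbb P(G_1)-\frac{\mathbb P(G_2)}{24}\le1-\gamma.\qquad∎$$

## EC.2. Proofs of Theorems

### Proof of Theorem 1

Constants $C_1,C_2,\dots$ depend only on $q$. Fix an envelope $\varphi\ge\mu$, and let $X_j$ be the value of $\sqrt V$ after Step 1 of epoch $j$.

Step 1 increases $\sqrt V$ by at most $f_j/4$, and $f_{j+1}\le f_j\le r_{N_j}$. Proposition EC.2 gives
$$\mathbb EX_{j+1}\le(1-\gamma)\,\mathbb EX_j+(\gamma x_0+1)\,r_{N_j},\qquad X_0\le2D=2r_1.$$
For $j'\le j$, (4) gives $r_{N_{j'}}\le2^{q/2}\beta^{q(j-j')/2}r_{N_j}$. Because $(1-\gamma)\beta^{q/2}\le e^{-\gamma/2}<1$, unrolling the recursion yields
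$$\mathbb EX_j\le C_1r_{N_j}.\tag{EC.5}$$

Now condition on the past at the start of epoch $j$, and let $u$ be the projection of the current center onto $Z^*$. Number all blocks from this time on by $i=1,2,\dots$, across epochs. Let $a_i$, $\rho_i$, and $j(i)$ be their centers, radii, and epochs, and define
$$U_i=\|a_i-u\|^2+\frac{\rho_i^2}{16}+\frac1{16}\sum_{j'>j(i)}f_{j'}^2.$$
When a new epoch starts, the decrease in the last sum offsets any increase caused by Step 1. Proposition EC.1(ii) therefore shows that the conditional expectation of $U_{i+1}$ is at most $U_i-\rho_i^2/64$.

Put $B_j=\sqrt{U_1}$. Summing gives $\mathbb E\sum_i\rho_i^2\le64B_j^2$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\sup_i\sqrt{U_i}\ge x)\le B_j^2/x^2$, and integration yields
$$\mathbb E\sup_i\|a_i-u\|\le2B_j.$$

Let $m_i$ be the largest distance from $a_i$ of a point of block $i$. By Proposition EC.1(i),
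$$\mathbb E\sup_im_i\le\Big(\mathbb E\sum_im_i^2\Big)^{1/2}\le10B_j.$$

Let $W_j$ be the supremum of the distances from $u$ of all $z^t$ and $y^t$ from epoch $j$ onward. The last two bounds show that its conditional expectation is at most $12B_j$. The sum of the $f_{j'}^2$ is dominated by a geometric series, so $B_j\le X_j+C_2f_j$. Removing the conditioning and using (EC.5),
$$\mathbb EW_j\le C_3r_{N_j}.\tag{EC.6}$$

For the envelope (3), the right side tends to zero. The diameter of the set of all iterates from epoch $j$ onward is nonincreasing in $j$ and at most $2W_j$. It therefore tends to zero almost surely, and both sequences have a common limit $z^\infty$. Since $\operatorname{dist}(z^\infty,Z^*)\le W_j$ for every $j$, we have $z^\infty\in Z^*$ almost surely.

Finally, let step $k$ belong to epoch $j$. From $\beta^j=1+(\beta-1)\sum_{j'<j}\beta^{j'}$ and $\beta\le2$, we obtain
$$N_j\le1+\sum_{j'<j}N_{j'}\le k\le\sum_{j'\le j}N_{j'}\le\frac{4N_j}{\beta-1}.$$
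Thus $r_{N_j}\le C_4r_k$ by (4). The supremum in (5) is at most $2W_j$, so (EC.6) proves (5) for every envelope $\varphi\ge\mu$. ∎

### Proof of Theorem 2

*The problems.* Put $\eta=1/(8(1+q))$. Given $s\in(0,1/4]$, set $b=\varphi(\eta s)/4\le1/2$ and
$$l(v,\omega)=(1-\eta)\operatorname{dist}(v,[-b,b])+\eta\omega v,\qquad\omega\in\{-1,1\}.$$
These functions are convex and 1-Lipschitz. Let $\mathbb P_0$, $\mathbb P_s$, and $\mathbb P_{-s}$ be the laws under which $\omega$ has mean $0$, $s$, and $-s$. The respective solution sets are $[-b,b]$, $\{-b\}$, and $\{b\}$.

Outside $[-b,b]$, the mean function increases away from the interval with slope at least $1-2\eta$. Hence $Z(p)\subset[-b,b]$ when $|p|<1-2\eta$. For $\varepsilon\ge1-2\eta$, all three problems satisfy
$$\mu(\varepsilon)\le3/2\le2(1-2\eta)^q\le\varphi_0(\varepsilon).$$
It follows that the problem with mean $0$ belongs to $\mathcal P(\varphi_0)$. The other two have $\mu(\varepsilon)=0$ for $\varepsilon<\eta s$, and $\mu(\varepsilon)\le2b\le\varphi(\varepsilon)$ for $\eta s\le\varepsilon<1-2\eta$. They belong to $\mathcal P(\varphi)$.

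*Change of measure.* The likelihood ratio of $\mathbb P_{\pm s}$ to $\mathbb P_0$ on $k$ samples has second moment $(1+s^2)^k$. Let $1\le k'\le k$ satisfy $k's^2\le1/16$. On the first $k'$ samples, the total variation distance is then at most $\frac12(e^{1/16}-1)^{1/2}<0.13$.

By symmetry, we may assume $\mathbb P_0(z^{k'}\ge0)\ge1/2$. Then $\mathbb P_s(z^{k'}\ge0)\ge0.37$. For $G=\{|z^k-z^{k'}|\ge b/2\}$, the Cauchy–Schwarz inequality gives
$$\mathbb P_s(G)^2\le e^{ks^2}\,\mathbb P_0(G).\tag{EC.7}$$
If $\mathbb P_s(G)\le1/8$, then $z^k>-b/2$ with $\mathbb P_s$-probability at least $1/5$. Under $\mathbb P_s$ the limit is $-b$. Consequently,
$$\mathbb P_s(G)\le1/8\quad\Longrightarrow\quad\mathcal E_k(\varphi)\ge b/10.\tag{EC.8}$$

*Part (a).* Take $s=1/(4\sqrt k)$ and $k'=k$. Then $G$ is empty, and (2) gives $b\ge\frac14(\eta/4)^q\varphi(1/\sqrt k)$. Apply (EC.8).

*Part (b).* Write $\Lambda=\Lambda_k$, and let $\Lambda_*\ge2$ be a threshold depending only on $A$ and $q$. If $\Lambda\le\Lambda_*$, then $r_k\le\Lambda_*^{q/2}\varphi(1/\sqrt k)$, and (a) proves the claim.

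If $\Lambda>\Lambda_*$, take
$$s^2=\Lambda/(2k),\qquad k'=\lfloor k/(8\Lambda)\rfloor.$$
Since $k\ge e^{2(\Lambda-1)/q}$, a sufficiently large $\Lambda_*$ ensures $k\ge8\Lambda$. Then $s\le1/4$, $k's^2\le1/16$, and $k/(16\Lambda)\le k'\le k$. Because $s\ge1/\sqrt k$,
$$b\ge\tfrac14\eta^q\varphi(1/\sqrt k)=\tfrac12\eta^qe^{\Lambda-1}k^{-q/2}.$$
The hypothesis on the method and Markov's inequality give
$$\mathbb P_0(G)\le\frac2b\big(\mathcal E_k(\varphi_0)+\mathcal E_{k'}(\varphi_0)\big)\le16A\eta^{-q}(16\Lambda)^{q/2}e^{1-\Lambda}.$$
By (EC.7),
$$\mathbb P_s(G)^2\le16A\eta^{-q}(16\Lambda)^{q/2}e^{1-\Lambda/2},$$
which is at most $1/64$ if $\Lambda_*$ is large enough. Now apply (EC.8), noting that $b\ge\frac14(\eta/\sqrt2)^qr_k$ by (2). ∎

### Proof of Theorem 3

It suffices to verify (EC.2). Put $g=\alpha w$ and $g^+=\alpha w^+$. Within a block, $Pg=Pg^+=0$, so both vectors are orthogonal to every point of $Z$. Set $x=z+g$ and $x^+=z^++g^+=\hat y+g$.

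For $u\in Z$, the optimality condition in (6) gives
$$\alpha\big(\bar h(\hat y,\omega)-\bar h(u,\omega)\big)\le\langle z-g-\hat y,\ \hat y-u\rangle=\langle x-x^+,\ x^+-u\rangle.$$
The equality uses $\langle g,u\rangle=\langle g,z\rangle=0$. We also have $x^+-x=\hat y-z$ and $\bar h(\hat y,\omega)\ge\bar h(z,\omega)-c_\omega\|\hat y-z\|$. The calculation following (EC.1) therefore yields
$$\|x^+-u\|^2+2\alpha\Delta(z,u,\omega)\le\|x-u\|^2+\alpha^2c_\omega^2.$$
Finally, $\|x-u\|^2=\|z-u\|^2+\|g\|^2$, and likewise for $x^+$. This is (EC.2) with $e=\|g\|^2$, which vanishes at the start of each block. ∎

## EC.3. Proof of Corollary 1

The function $\varphi(\varepsilon)=\min\{D,K\varepsilon^\theta\}$ is an envelope that dominates $\mu$. It satisfies
$$\Lambda_k\le1+\ln\frac{Kc^\theta}{D}+\frac{q-\theta}{2}\ln k.$$
Substitute this bound in (5). ∎

## EC.4. Proof of Proposition 1

Consider $l(v,w,\omega)=vw+\xi\omega v$ on $[-1,1]^2$, where $\omega$ is a fair sign and $\xi\in\{0,1/4\}$. The only saddle point of the mean function is the origin. An interior point $z^{k+1}$ is the result of (1) exactly when
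$$v^k-\alpha_k\xi\omega_k=v^{k+1}+\alpha_kw^{k+1},\qquad w^k=w^{k+1}-\alpha_kv^{k+1}.$$
Squaring and adding gives
$$(1+\alpha_k^2)\|z^{k+1}\|^2=\|z^k\|^2-2\alpha_k\xi\omega_kv^k+\alpha_k^2\xi^2.\tag{EC.9}$$

If $\sum\alpha_k^2<\infty$, take $\xi=0$ and $z^1=(1/2,0)$. All iterates are interior, and
$$\|z^k\|^2\to\tfrac14\prod_k(1+\alpha_k^2)^{-1}>0.$$

If $S_k=\sum_{t\le k}\alpha_t^2\to\infty$, take $\xi=1/4$ and any starting point. Since $\sum_k\alpha_k^2/S_k^2<\infty$, martingale convergence and Kronecker's lemma give
$$\sum_{t\le k}\alpha_t\omega_tv^t=o(S_k)\quad\text{almost surely}.$$
On the event $z^k\to0$, (EC.9) implies, for all large $k$,
$$\|z^{k+1}\|^2-\|z^k\|^2\ge-\tfrac12\alpha_k\omega_kv^k+\alpha_k^2/32.$$
Summation forces $\|z^k\|\to\infty$ almost surely on this event, so the event has probability zero. ∎
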